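# Sharp Bounds for Universal Bases in the Two-Parameter Polymatroid Intersection Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\rho_1,\dots,\rho_p$ and $\sigma_1,\dots,\sigma_q$ be two sequences of polymatroid rank functions, each increasing by strong maps. We look for nondecreasing sequences of bases $r_a$ and $s_b$, possibly fractional, whose componentwise minimum $r_a\wedge s_b$ is nearly a maximum common subbase of $\rho_a$ and $\sigma_b$. A theorem of Fujishige and Nagano gives exact optimality when $a$ falls as $b$ rises. We show that the best ratio that can be guaranteed is $4/7$ when $a=b$, and $1/2$ when $a$ and $b$ are independent. For any set of index pairs, the best guaranteed ratio is the same as for bipartite matching, and for matroids it is achieved by basis-frames. For general polymatroids on $n$ elements, basis-frames guarantee only $1/n$. As a consequence of the first result, every graph with ordered vertices has one fractional matching that is $4/7$-optimal on all initial segments. This meets an upper bound recently proved for trees.

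## 1 Introduction

Parametric forms of the polymatroid intersection problem [3] originate in the theory of principal partitions. One of the main results of that theory is Nakamura's universal pair [10]. Any two polymatroid rank functions $\rho$ and $\sigma$ have bases $r$ and $s$ such that $(ar)\wedge(bs)$ is a maximum common subbase of $a\rho$ and $b\sigma$ for all $a,b\ge 0$. Here each of the two vectors depends only on its own parameter.

Iwata, Murota, and Shigeno [9] studied the intersection problem for strong-map sequences. Fujishige and Nagano [6] carried the universal pair over to such sequences by means of *basis-frames*, which are fixed convex combinations of greedy orders. Both papers use a single parameter, along which one sequence decreases while the other increases. In the linear case this loses nothing, since only $b/a$ matters. In the nonlinear case it is a real restriction, and the frames depend on how the two sequences are synchronized.

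We ask how much of the universal pair survives without this restriction. For two increasing strong-map sequences of polymatroid rank functions, we seek bases $r_1\le\dots\le r_p$ and $s_1\le\dots\le s_q$ such that $r_a\wedge s_b$ attains a fixed fraction of the optimum for all prescribed pairs $(a,b)$. The answer is as follows.

| Prescribed pairs $(a,b)$ | Best guaranteed fraction |
|---|---|
| $a$ falls as $b$ rises | $1$ (by [6]) |
| $a=b$ | $4/7$ (Theorem 6) |
| all pairs | $1/2$ (Theorem 7) |

Behind these numbers is a structure theorem (Theorem 5): whichever pairs are prescribed, general polymatroids are no worse than bipartite graphs, and basis-frames suffice for matroids. They do not suffice for general polymatroids (Theorem 8).

The closest earlier results concern matchings. Bosek, Gutowski, Putra, and Zych-Pawlewicz [2] proved that $4/7$ is the optimal ratio for fractional matching in a growing forest. Their examples already imply the upper bound in Theorem 6. What is new in that theorem is that $4/7$ can always be achieved. To our knowledge, the best previous guarantee even for bipartite graphs with arriving vertices was the ratio $0.526$ of the online algorithm of Wang and Wong [12]. The upper bound in Theorem 7 is obtained by unfolding an example of Gamlath, Kapralov, Maggiori, Svensson, and Wajc [7] into two parameters.

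Section 2 collects the facts on polymatroids that we need. Section 3 formulates the problem and relates it to earlier work. The main results are stated and proved in Section 4.

## 2 Preliminaries

Standard facts on submodular functions can be found in [5].

### 2.1 Basic Definitions

Let $V$ be a set of $n\ge1$ elements, and write $[k]=\{1,\dots,k\}$. For $x\in\mathbb R^V$ put $x(X)=\sum_{v\in X}x(v)$ and $\{x>z\}=\{v\in V:x(v)>z\}$. The set $\{x\ge z\}$ is defined likewise.

A *polymatroid rank function* is a nondecreasing submodular function $f:2^V\to\mathbb R$ with $f(\emptyset)=0$. Its sets of *subbases* and *bases* are
$$\mathbf P(f)=\{x\in\mathbb R^V: x(X)\le f(X)\ (X\subseteq V)\},\qquad \mathbf B(f)=\{x\in\mathbf P(f):x(V)=f(V)\}.$$
Bases are nonnegative. A set $X$ is *$f$-tight* for $x\in\mathbf P(f)$ if $x(X)=f(X)$. The union of all tight sets is tight, and $x(v)$ can be increased within $\mathbf P(f)$ exactly when $v$ lies outside this union.

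A total order $\prec$ on $V$ *generates* the unique base for which all initial segments of $\prec$ are tight. A *basis-frame* [6] is a probability distribution on the total orders on $V$. It generates the corresponding convex combination of these bases.

We write $f'\to f$, or $f\leftarrow f'$, and speak of a *strong map*, if the set function $f'-f$ is nondecreasing. In that case the base of $f'$ generated by a basis-frame is componentwise at least the base of $f$ generated by the same frame.

Every common subbase $x$ of $\rho$ and $\sigma$ satisfies
$$x(V)\le\rho(X)+\sigma(V\setminus X)\qquad(X\subseteq V).\tag{1}$$
If $r\in\mathbf B(\rho)$ and $s\in\mathbf B(\sigma)$, then their componentwise minimum $r\wedge s$ is a common subbase.

### 2.2 Moving a base along a strong map

In the next two lemmas, $f$ and $f'$ are polymatroid rank functions with $f'\to f$.

**Lemma 1** *For any $r\in\mathbf B(f)$ and $\alpha\in\mathbb R_+^V$ there is $r'\in\mathbf B(f')$ such that $r'\ge r$ and*
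$$\langle\alpha,r'-r\rangle\ \ge\ \int_0^\infty (f'-f)(\{\alpha>z\})\,dz .$$
*If $f$, $f'$, and $r$ are integral, then $r'$ can be chosen integral.*

PROOF: Put $g(X)=\min\{f'(Y)-r(Y):X\subseteq Y\subseteq V\}$. This is the usual monotonization of the submodular function $f'-r$, so it is nondecreasing and submodular. Since $f'-r\ge f'-f$ and $f'-f$ is nondecreasing, we have
$$0\le f'-f\le g\le f'-r .$$
In particular $g(\emptyset)=0$. Also $g(V)=f'(V)-r(V)$.

Let $d\ge 0$ be the base of $g$ generated by an order along which $\alpha$ is nonincreasing. Then $r'=r+d$ is a base of $f'$. Each set $\{\alpha>z\}$ is $g$-tight for $d$, so $\langle\alpha,d\rangle=\int_0^\infty g(\{\alpha>z\})\,dz$. The inequality follows from $g\ge f'-f$. Integral data give an integral $d$. □

**Lemma 2** *If $r'\in\mathbf B(f')$, $x\in\mathbf P(f)$, and $x\le r'$, then there is $r\in\mathbf B(f)$ with $x\le r\le r'$. If $f$, $r'$, and $x$ are integral, then $r$ can be chosen integral.*

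PROOF: Increase the components of $x$ one at a time, as far as the conditions $x\in\mathbf P(f)$ and $x\le r'$ allow. This preserves integrality. Let $r$ be the result, and let $F$ be its largest $f$-tight set. Then $r=r'$ outside $F$, and hence
$$r(V)=f(F)+r'(V\setminus F)\ge f(F)+f'(V)-f'(F)\ge f(V).\qquad\square$$

**Lemma 3** *Let $f_1\leftarrow\dots\leftarrow f_p$ be matroid rank functions. Every sequence $r_1\le\dots\le r_p$ of integral bases $r_a\in\mathbf B(f_a)$ is generated by one total order. Hence every convex combination of such sequences is generated by one basis-frame.*

PROOF: The $r_a$ are the characteristic vectors of matroid bases $B_1\subseteq\dots\subseteq B_p$. Take an order in which every $B_a$ is an initial segment. Since $B_a$ is independent and spanning for $f_a$, this order generates $r_a$. □

## 3 The Two-Parameter Polymatroid Intersection Problem

An *instance* consists of polymatroid rank functions on $V$ satisfying
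$$0=\rho_0\leftarrow\rho_1\leftarrow\dots\leftarrow\rho_p,\qquad 0=\sigma_0\leftarrow\sigma_1\leftarrow\dots\leftarrow\sigma_q .$$
It is a *matroid instance* if all of them are matroid rank functions. Put
$$\nu(a,b)=\max\{x(V):x\in\mathbf P(\rho_a)\cap\mathbf P(\sigma_b)\}.$$

A *monotone pair* $(r,s)$ consists of bases $r_a\in\mathbf B(\rho_a)$ and $s_b\in\mathbf B(\sigma_b)$ with $r_1\le\dots\le r_p$ and $s_1\le\dots\le s_q$. We set $r_0=s_0=\mathbf 0$. Every pair of basis-frames generates a monotone pair.

Let $S$ be a nonempty subset of $[p]\times[q]$, and let $0\le\gamma\le1$. A monotone pair is *$\gamma$-universal on $S$* if
$$(r_a\wedge s_b)(V)\ \ge\ \gamma\,\nu(a,b)\qquad((a,b)\in S).$$
The following special cases connect this notion with the literature.

**Sequences running in opposite directions.** The structure theorem of [6, Theorem 10], applied to finite sequences by the interpolation in Section 3 of that paper, reads as follows.

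**Theorem 4 (Fujishige and Nagano [6])** *Suppose that $S=\{(a_1,b_1),\dots,(a_k,b_k)\}$ with $a_1\ge\dots\ge a_k$ and $b_1\le\dots\le b_k$. Then every instance has a pair of basis-frames generating a monotone pair that is $1$-universal on $S$.*

**Bipartite graphs.** An *indexed graph* is a finite bipartite graph $G=(U,W;E)$ with indices $\iota(u)\in[p]$ for $u\in U$ and $\iota(w)\in[q]$ for $w\in W$. Let $G_{ab}$ be the subgraph induced by the vertices of $U$ with index at most $a$ and the vertices of $W$ with index at most $b$. We denote its edge set by $E_{ab}$ and its matching number by $\nu_G(a,b)$. A *fractional matching* is a vector in $\mathbb R_+^E$ whose sum at each vertex is at most $1$.

Take $V=E$, and let $\rho_a(X)$ be the number of vertices $u\in U$ with $\iota(u)\le a$ that are incident to $X$. Define $\sigma_b$ from $W$ in the same way. This is an instance of partition matroids. Its nonnegative common subbases at $(a,b)$ are the fractional matchings supported on $E_{ab}$, and $\nu=\nu_G$.

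Exact optimality already fails for the path with edges $uw$, $uw'$, and $u'w$, where $u,w$ have index $1$ and $u',w'$ have index $2$. Optimality at $(1,1)$ forces $r_1$ to select $uw$. Optimality at $(2,2)$ forces $s_2$ to select the other two edges. Then $r_1\wedge s_2=\mathbf 0$, although $\nu(1,2)=1$. This argument does not even use monotonicity.

**Incremental and online matching.** For an indexed graph and the pairs $a=b$, the problem is to build a fractional matching that is good at every time while vertices arrive on both sides in a known order. This is an incremental problem in the sense of [8]; see [1] for a recent study of incremental vertex cover. When the future is unknown, the optimal ratio is approximately $0.526$, by Wang and Wong [12] and Tang [11].

When edges arrive instead of vertices, no ratio above $1/2$ is possible even with a known future [7]. The arrival of an edge between existing vertices is in general not a strong map, so this bound does not transfer directly to our problem. For forests the optimal ratio is $4/7$ under either kind of arrival, whether or not the future is known [2].

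## 4 Structure Theorems

### 4.1 Main Results

For $\mu\in\mathbb R_+^S$ define
$$\bar\mu(i,j)=\sum\{\mu(a,b):(a,b)\in S,\ a\ge i,\ b\ge j\}.$$
A *$\mu$-cover* of an indexed graph is a function $y:U\cup W\to\mathbb R_+$ such that $y(u)+y(w)\ge\bar\mu(\iota(u),\iota(w))$ for every edge $uw$.

**Theorem 5** *For fixed $p$, $q$, $S$, and $\gamma$, the following statements are equivalent.*

(5.a) *Every instance has a monotone pair that is $\gamma$-universal on $S$.*

(5.b) *Every matroid instance has a pair of basis-frames generating a monotone pair that is $\gamma$-universal on $S$.*

(5.c) *Every indexed graph $G$ has a fractional matching $x$ with $x(E_{ab})\ge\gamma\,\nu_G(a,b)$ for all $(a,b)\in S$.*

(5.d) *For every indexed graph $G$, every $\mu\in\mathbb R_+^S$, and every $\mu$-cover $y$,*
$$y(U\cup W)\ \ge\ \gamma\sum_{(a,b)\in S}\mu(a,b)\,\nu_G(a,b).\tag{2}$$

We denote by $\gamma(S)$ the largest $\gamma\le 1$ for which these statements hold. It exists because (2) is a closed condition on $\gamma$.

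**Theorem 6** *Let $p=q$. Every instance has a monotone pair with*
$$(r_t\wedge s_t)(V)\ \ge\ \tfrac47\,\nu(t,t)\qquad(t\in[p]).$$
*For a matroid instance the pair can be generated by basis-frames. No constant larger than $4/7$ is valid for all $p$, even for partition matroids.*

**Theorem 7** *Every instance has a monotone pair such that, for all $(a,b)\in[p]\times[q]$, the vector $r_a\wedge s_b$ is a componentwise maximal common subbase of $\rho_a$ and $\sigma_b$, and*
$$(r_a\wedge s_b)(V)\ \ge\ \tfrac12\,\nu(a,b).$$
*The pair can be chosen integral if the rank functions are integral. For a matroid instance it can be generated by two total orders. No constant larger than $1/2$ is valid for all $p$ and $q$, even for partition matroids and fractional bases.*

Outside the matroid case, monotone pairs are much more powerful than basis-frames.

**Theorem 8** *Every instance on $n$ elements has a pair of basis-frames generating a monotone pair that is $(1/n)$-universal on $[p]\times[q]$. For each $n$, the constant $1/n$ cannot be improved, even if only the pairs $a=b$ are prescribed and all $\sigma_b$ are modular.*

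Before proving these theorems we derive two consequences. The first shows that Theorem 4 covers every set $S$ on which exact optimality can be guaranteed.

**Corollary 9** *If $S$ contains pairs $(a,b)$ and $(a',b')$ with $a<a'$ and $b<b'$, then $1/2\le\gamma(S)\le2/3$. Otherwise $\gamma(S)=1$.*

PROOF: If there are no such pairs, sort $S$ by increasing $b$, breaking ties by decreasing $a$, and apply Theorem 4.

If there are, give the vertices $u,w,u',w'$ of the path in Section 3 the indices $a,b,a',b'$. A fractional matching as in (5.c) satisfies $x(uw)\ge\gamma$ and $2\gamma\le x(E)\le 2-x(uw)$. Hence $\gamma\le2/3$. The lower bound is given by Theorem 7. □

**Corollary 10** *Let $H$ be a graph on $[N]$, not necessarily bipartite. Let $H_t$ be the subgraph induced by $[t]$, and let $\nu^*(H_t)$ be its fractional matching number. Then $H$ has a fractional matching $x$ with*
$$x(E(H_t))\ \ge\ \tfrac47\,\nu^*(H_t)\qquad(t\in[N]).$$

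PROOF: Let $G$ be the bipartite double cover of $H$, with both copies of vertex $t$ having index $t$. Then $\nu_G(t,t)\ge2\nu^*(H_t)$. Theorems 5 and 6 give a fractional matching of $G$ satisfying (5.c) on the pairs $(t,t)$ with $\gamma=4/7$. Assign to each edge of $H$ the average of the values of its two lifts. □

If $H$ is bipartite, this $x$ is a convex combination of matchings, so a random matching achieves the same bound in expectation. By [2], the constant in Corollary 10 is optimal already for trees.

### 4.2 Reduction to bipartite graphs

Put $\Delta\rho_i=\rho_i-\rho_{i-1}$ and $\Delta\sigma_j=\sigma_j-\sigma_{j-1}$. These functions are nondecreasing and vanish on $\emptyset$, but they need not be submodular. The next lemma replaces them by vertices of a graph.

**Lemma 11** *Assume (5.d). Consider any instance, any $\mu\in\mathbb R_+^S$, and vectors $\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q\in\mathbb R_+^V$ such that*
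$$\alpha_i(v)+\beta_j(v)\ge\bar\mu(i,j)\qquad(i\in[p],\ j\in[q],\ v\in V).\tag{3}$$
*Then*
$$\Phi:=\sum_{i=1}^p\int_0^\infty\Delta\rho_i(\{\alpha_i>z\})\,dz+\sum_{j=1}^q\int_0^\infty\Delta\sigma_j(\{\beta_j>z\})\,dz\ \ge\ \gamma\sum_{(a,b)\in S}\mu(a,b)\,\nu(a,b).$$

PROOF: For each value $z$ taken by $\alpha_i$, put
$$m_i(z)=\Delta\rho_i(\{\alpha_i\ge z\})-\Delta\rho_i(\{\alpha_i>z\})\ \ge 0.$$
For every $\theta\in[-\infty,\infty)$, telescoping gives
$$\sum_{z>\theta}m_i(z)=\Delta\rho_i(\{\alpha_i>\theta\}).\tag{4}$$
Integrating over $\theta\ge0$ shows that $\sum_z z\,m_i(z)$ is the $i$th integral in $\Phi$.

Fix a positive integer $K$. For every $i$ and $z$, put into $U$ exactly $\lceil Km_i(z)\rceil$ vertices $u$ with $\iota(u)=i$ and $y(u)=z$. Construct $W$ in the same way from the $\Delta\sigma_j$ and $\beta_j$. Join $u\in U$ and $w\in W$ if and only if $y(u)+y(w)\ge\bar\mu(\iota(u),\iota(w))$. Then $y$ is a $\mu$-cover of the resulting graph $G$, and
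$$y(U\cup W)=K\Phi+O(1)\qquad(K\to\infty).\tag{5}$$

We claim that $\nu_G(a,b)\ge K\nu(a,b)$ for all $(a,b)$. Let $C$ be a vertex cover of $G_{ab}$. For $i\le a$, let $\theta_i$ be the largest value of $y$ on the vertices of $U\setminus C$ with index $i$, or $-\infty$ if there are none. Define $\phi_j$ for $j\le b$ in the same way from $W\setminus C$. No edge of $G_{ab}$ avoids $C$, so
$$\theta_i+\phi_j<\bar\mu(i,j)\qquad(i\le a,\ j\le b).$$

Let $X=\bigcap_{i\le a}\{\alpha_i>\theta_i\}$. If $v\notin X$, then $\alpha_i(v)\le\theta_i$ for some $i\le a$, and (3) gives $\beta_j(v)>\phi_j$ for every $j\le b$. By (1) and the monotonicity of the increments,
$$\begin{aligned}
\nu(a,b)&\le\sum_{i\le a}\Delta\rho_i(X)+\sum_{j\le b}\Delta\sigma_j(V\setminus X)\\
&\le\sum_{i\le a}\Delta\rho_i(\{\alpha_i>\theta_i\})+\sum_{j\le b}\Delta\sigma_j(\{\beta_j>\phi_j\})\ \le\ |C|/K .
\end{aligned}$$
The last inequality follows from (4) and its analogue for $W$, because all vertices above the thresholds $\theta_i$ and $\phi_j$ belong to $C$. Kőnig's theorem now proves the claim.

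Insert the claim and (5) into (2), divide by $K$, and let $K\to\infty$. □

PROOF OF THEOREM 5: Suppose that the instance of an indexed graph has a monotone pair that is $\gamma$-universal on $S$. Then $x=r_p\wedge s_q$ is a fractional matching. The vector $r_a\wedge s_b$ is at most $x$ and is supported on $E_{ab}$, so $x(E_{ab})\ge\gamma\nu_G(a,b)$ on $S$. Thus each of (5.a) and (5.b) implies (5.c).

If $x$ is as in (5.c) and $y$ is a $\mu$-cover, then
$$\sum_{(a,b)\in S}\mu(a,b)\,x(E_{ab})=\sum_{uw\in E}x(uw)\,\bar\mu(\iota(u),\iota(w))\le y(U\cup W).$$
This gives (5.d). Both of these implications hold for each graph separately, a fact used in the examples below.

Now assume (5.d) and take any instance. To prove (5.a), let $\mathcal R$ be the polytope of all monotone pairs. To prove (5.b), let $\mathcal R$ be the convex hull of the integral monotone pairs; by Lemma 3, every point of this hull is generated by a pair of basis-frames. In both cases $\mathcal R$ is nonempty by Lemma 1.

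Let $\mathcal D$ be the polytope of triples $(\mu,\xi,\eta)$, where $\mu\in\mathbb R_+^S$ has sum $1$ and $\xi_{ab},\eta_{ab}\in\mathbb R_+^V$ satisfy $\xi_{ab}+\eta_{ab}=\mu(a,b)\mathbf 1$ for $(a,b)\in S$. On $\mathcal R\times\mathcal D$ consider the function
$$L=\sum_{(a,b)\in S}\bigl(\langle\xi_{ab},r_a\rangle+\langle\eta_{ab},s_b\rangle-\gamma\,\mu(a,b)\,\nu(a,b)\bigr),$$
which is affine in each of its two arguments. For a fixed monotone pair,
$$\min_{\mathcal D}L=\min_{(a,b)\in S}\bigl((r_a\wedge s_b)(V)-\gamma\,\nu(a,b)\bigr).$$
By the minimax theorem, it therefore suffices to find, for each point of $\mathcal D$, a point of $\mathcal R$ with $L\ge0$.

Given $(\mu,\xi,\eta)$, put
$$\alpha_i=\sum_{(a,b)\in S,\ a\ge i}\xi_{ab},\qquad \beta_j=\sum_{(a,b)\in S,\ b\ge j}\eta_{ab}.$$
These vectors satisfy (3), and
$$L=\sum_i\langle\alpha_i,r_i-r_{i-1}\rangle+\sum_j\langle\beta_j,s_j-s_{j-1}\rangle-\gamma\sum_{(a,b)\in S}\mu(a,b)\,\nu(a,b).$$
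Choose $r_1,\dots,r_p$ successively by Lemma 1, using the weight $\alpha_i$ at step $i$. Choose $s_1,\dots,s_q$ in the same way using the $\beta_j$. In the matroid case make all choices integral. The first two sums then total at least $\Phi$, and Lemma 11 gives $L\ge0$. □

### 4.3 A common parameter

We now prove Theorem 6. Let $p=q$ and $S=\{(t,t):t\in[p]\}$. Write $\mu_t=\mu(t,t)$ and $\pi_i=\sum_{t\ge i}\mu_t$, so that $\bar\mu(i,j)=\min\{\pi_i,\pi_j\}$. For a vertex $u$ put $\pi(u)=\pi_{\iota(u)}$.

**Three families of vertex covers**

The existence statements in Theorem 6 follow from Theorem 5 and the next lemma.

**Lemma 12** *Every $\mu$-cover $y$ of an indexed graph $G$ satisfies*
$$\sum_t\mu_t\,\nu_G(t,t)\ \le\ \tfrac74\,y(U\cup W).$$

PROOF: For $0<z<\pi_1$ let $t(z)=\max\{t:\pi_t>z\}$ and $G(z)=G_{t(z),t(z)}$. The vertices of $G(z)$ are those with $\pi(\cdot)>z$, and
$$\sum_t\mu_t\,\nu_G(t,t)=\int_0^{\pi_1}\nu_G(t(z),t(z))\,dz.\tag{6}$$

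For $\kappa,\lambda\in(0,1]$, let $C_{\kappa,\lambda}(z)$ consist of the vertices $u\in U$ and $w\in W$ of $G(z)$ that satisfy, respectively,
$$y(u)\ge\min\{\kappa z,\ \pi(u)-\lambda z\},\qquad y(w)\ge\min\{\lambda z,\ \pi(w)-\kappa z\}.$$
If an edge $uw$ of $G(z)$ had neither end in this set, then we would have both
$$y(u)+y(w)<(\pi(u)-\lambda z)+\lambda z\quad\text{and}\quad y(u)+y(w)<\kappa z+(\pi(w)-\kappa z).$$
This contradicts $y(u)+y(w)\ge\min\{\pi(u),\pi(w)\}$. Hence $C_{\kappa,\lambda}(z)$ is a vertex cover of $G(z)$.

A vertex with $\pi(\cdot)=0$ lies in none of these covers. Take $u\in U$ with $\pi(u)>0$, and put $\eta=y(u)/\pi(u)$. The values of $z$ with $u\in C_{\kappa,\lambda}(z)$ form the union of an initial and a final segment of $(0,\pi(u))$. This union has length $\pi(u)F_{\kappa,\lambda}(\eta)$, where
$$F_{\kappa,\lambda}(\eta)=\min\Bigl\{1,\ \frac\eta\kappa+\frac{(\eta+\lambda-1)^+}{\lambda}\Bigr\}$$
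and $x^+=\max\{x,0\}$. For a vertex of $W$ the same holds with $F_{\lambda,\kappa}$.

Give $(\kappa,\lambda)=(\frac23,\frac23),\ (1,\frac12),\ (\frac12,1)$ the weights $\frac12,\frac14,\frac14$. This distribution is symmetric in $\kappa$ and $\lambda$, so on both sides of the graph the average function is
$$F(\eta)=\tfrac12\min\bigl\{1,\tfrac32\eta+\tfrac32(\eta-\tfrac13)^+\bigr\}+\tfrac14\min\bigl\{1,\eta+2(\eta-\tfrac12)^+\bigr\}+\tfrac14\min\{1,3\eta\}.$$
We have
$$\begin{aligned}
F(\eta)&=\tfrac34\eta+\tfrac14\eta+\tfrac34\eta=\tfrac74\eta &&(0\le\eta\le\tfrac13),\\
F(\eta)&=\tfrac12(3\eta-\tfrac12)+\tfrac14\eta+\tfrac14=\tfrac74\eta &&(\tfrac13\le\eta\le\tfrac12),\\
F(\eta)&\le\tfrac12+\tfrac14(3\eta-1)+\tfrac14\le\tfrac74\eta &&(\eta\ge\tfrac12).
\end{aligned}$$
Thus the weighted average of $\int_0^{\pi_1}|C_{\kappa,\lambda}(z)|\,dz$ is at most $\frac74y(U\cup W)$. Each of these three integrals is an upper bound on (6), and the lemma follows. □

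**Sharpness**

The upper bound follows from the growing trees of [2, Theorem 3]. To keep the paper self-contained we give a different example, built on the breakpoints $\frac13$ and $\frac12$ of $F$.

Let $\pi_i=1/i$ for $i\in[p]$. On each side and for each index, take two vertices of *type* $\frac12$, three of type $\frac13$, and two of type $0$. Set $y=1$ on the vertices of index $1$, and $y=\eta/(i-1)$ on the vertices of type $\eta$ and index $i\ge2$. Join $u\in U$ and $w\in W$ whenever $y(u)+y(w)\ge1/\max\{\iota(u),\iota(w)\}$. Then $y$ is a $\mu$-cover, and
$$y(U\cup W)\le14+4H_p,\qquad\text{where } H_p=\sum_{i\le p}1/i .$$

We show that $G_{tt}$ has a fractional perfect matching. Represent the vertices of one type on one side by the interval $(0,t]$, with density $2$, $3$, or $2$ for the types $\frac12$, $\frac13$, and $0$. The mass on $(i-1,i]$ is shared equally by the vertices of that type with index $i$.

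Each row of the following table matches all the mass of an interval of type $\eta$ to the opposite side, by the map $\tau\mapsto k\tau$. Every row is used once in each direction.

| type $\eta$ | interval | $k$ | type $\eta'$ of image | image | density of image |
|---|---|---|---|---|---|
| $1/2$ | $(0,t/2]$ | $2$ | $0$ | $(0,t]$ | $1$ |
| $1/3$ | $(0,t/3]$ | $3$ | $0$ | $(0,t]$ | $1$ |
| $1/3$ | $(t/3,t/2]$ | $2$ | $1/3$ | $(2t/3,t]$ | $3/2$ |
| $1/2$ | $(t/2,3t/4]$ | $4/3$ | $1/3$ | $(2t/3,t]$ | $3/2$ |
| $1/3$ | $(t/2,2t/3]$ | $3/2$ | $1/2$ | $(3t/4,t]$ | $2$ |

The intervals and images together use the mass of every type exactly once. It remains to check that matched mass lies on adjacent vertices. Let $\tau\in(i-1,i]$ and $k\tau\in(j-1,j]$, so that $i\le j$. If $i=1$, the vertices are adjacent because one of them has $y=1$. Otherwise, since $k\eta+\eta'=1$ in every row, their values of $y$ sum to at least
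$$\frac{\eta}{\tau}+\frac{\eta'}{k\tau}=\frac1{k\tau}\ge\frac1j .$$

Therefore $\nu_G(t,t)=7t$, and $\sum_t\mu_t\nu_G(t,t)=7\sum_i\pi_i=7H_p$. If this instance has a $\gamma$-universal monotone pair, then (2) gives $\gamma\le(14+4H_p)/(7H_p)$. The right-hand side tends to $4/7$ as $p\to\infty$. This completes the proof of Theorem 6. □

### 4.4 Independent parameters

In this section we prove Theorem 7.

**Construction and correctness**

We fill the grid of index pairs by a local rule, in the manner of growth diagrams [4].

**Lemma 13** *There are componentwise maximal elements $x_{ab}\ge\mathbf 0$ of $\mathbf P(\rho_a)\cap\mathbf P(\sigma_b)$, for $0\le a\le p$ and $0\le b\le q$, that are nondecreasing in $a$ and in $b$. They can be chosen integral if the rank functions are integral.*

PROOF: Set $x_{a0}=x_{0b}=\mathbf 0$, and proceed by induction on $a+b$. For $a,b\ge1$ put
$$z=x_{a-1,b-1},\qquad x=x_{a-1,b}+x_{a,b-1}-z .$$
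Then $x\ge x_{a-1,b}$ and $x\ge x_{a,b-1}$. We show that $x$ is a common subbase of $\rho_a$ and $\sigma_b$.

Let $F$ and $F'$ be the largest $\rho_{a-1}$-tight and $\sigma_{b-1}$-tight sets for $z$. Since $z$ is maximal, $F\cup F'=V$. The vector $x_{a-1,b}$ lies in $\mathbf P(\rho_{a-1})$ and is at least $z$, so it agrees with $z$ on $F$. Similarly, $x_{a,b-1}$ agrees with $z$ on $F'$. Consequently $x=x_{a,b-1}$ on $F$, and $x=x_{a-1,b}$ on $V\setminus F$.

For any $X\subseteq V$ we thus have $x(X\cap F)\le\rho_a(X\cap F)$, and
$$\begin{aligned}
x(X\setminus F)&=x_{a-1,b}(X\cup F)-z(F)\\
&\le\rho_{a-1}(X\cup F)-\rho_{a-1}(F)\\
&\le\rho_a(X\cup F)-\rho_a(F)\ \le\ \rho_a(X)-\rho_a(X\cap F).
\end{aligned}$$
The last two inequalities use the strong map and submodularity, respectively. Hence $x\in\mathbf P(\rho_a)$. By symmetry, $x\in\mathbf P(\sigma_b)$.

Obtain $x_{ab}$ from $x$ by increasing the components one at a time as far as possible. This preserves integrality. □

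Extend $x_{pq}$ to a base $r_p$ of $\rho_p$. For $a=p-1,\dots,1$, Lemma 2 gives $r_a\in\mathbf B(\rho_a)$ with $x_{aq}\le r_a\le r_{a+1}$. In the same way we obtain bases $s_1\le\dots\le s_q$ with $s_b\ge x_{pb}$. The common subbase $r_a\wedge s_b$ is at least $x_{ab}$, so it equals $x_{ab}$ by maximality.

Let $F$ and $F'$ be the largest $\rho_a$-tight and $\sigma_b$-tight sets for $x_{ab}$. They cover $V$, so (1) yields
$$\nu(a,b)\le\rho_a(F)+\sigma_b(F')=x_{ab}(F)+x_{ab}(F')\le2\,x_{ab}(V).$$
All these choices can be made integral when the rank functions are integral. The statement on total orders then follows from Lemma 3.

**Sharpness**

In the example of [7], an edge between the $i$th left vertex and the $j$th right vertex arrives in round $i+j-1$. We take many copies of these vertices along a line and make the edges of later rounds much longer. The two parameters then serve as the two ends of a window, and a short window sees only the early rounds. The cover used below is the dual solution of [7].

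Let $d\ge2$ be even, let $m\ge2$ be an integer, and put $p=q=M=m^d$. Take vertices $u_{i,h}\in U$ and $w_{i,h}\in W$ for $i\in[d]$ and $h\in[M]$, with
$$\iota(u_{i,h})=h,\qquad \iota(w_{i,h})=M+1-h .$$
Join $u_{i,h}$ and $w_{j,h'}$ if $k:=i+j-1\le d$ and $h-h'=m^{k-1}$. We call $k$ the *round* of this edge.

Associate with an interval $J=\{\ell,\dots,\ell'\}\subseteq[M]$ the pair $(a,b)=(\ell',M+1-\ell)$. Since $h'<h$ for every edge, $E_{ab}$ consists precisely of the edges with $h,h'\in J$.

For each $k\in[d]$, partition $[M]$ into $m^{d-k}$ intervals of $m^k$ elements, called the *blocks of level $k$*. Let $\mu$ be $1$ on the pairs associated with blocks, and $0$ on all other pairs.

An edge of round $k$ lies in no block of level less than $k$, and in at most one block of each other level. The value of $\bar\mu$ at the indices of its ends is therefore at most
$$d+1-k=(d/2+1-i)+(d/2+1-j).$$
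Hence $y(u_{i,h})=y(w_{i,h})=(d/2+1-i)^+$ is a $\mu$-cover, and
$$y(U\cup W)=M\,d(d+2)/4 .$$

On the other hand, the edges of round $k$ inside a block of level $k$ form a matching of size $k(m^k-m^{k-1})$. Summing over all blocks gives
$$\sum_{(a,b)}\mu(a,b)\,\nu_G(a,b)\ \ge\ M\Bigl(1-\frac1m\Bigr)\frac{d(d+1)}2 .$$
If this instance has a monotone pair that is $\gamma$-universal on $[p]\times[q]$, then (2) implies
$$\gamma\ \le\ \frac{m}{m-1}\cdot\frac{d+2}{2(d+1)} .$$
The right-hand side tends to $1/2$ as $m,d\to\infty$. This completes the proof of Theorem 7. □

### 4.5 Basis-frames for general polymatroids

PROOF OF THEOREM 8: For each $v\in V$ choose an order that begins with $v$, and give each of these $n$ orders the weight $1/n$. Use this frame for both sequences. Then $r_a(v)\ge\rho_a(\{v\})/n$ and $s_b(v)\ge\sigma_b(\{v\})/n$. The first assertion follows because
$$\nu(a,b)\le\sum_{v\in V}\min\{\rho_a(\{v\}),\sigma_b(\{v\})\}.$$

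For the second assertion let $V=[n]$, $p=q=n$, and $K>1$. For $t\in[n]$ put
$$\rho_t(X)=K^t\min\{|X|,1\},\qquad \sigma_t(X)=\sum_{v\in X,\ v\le t}K^v .$$
This is an instance with $\nu(t,t)=K^t$, and each $\sigma_t$ has only one base.

Any basis-frame generates $r_t(v)=K^t\lambda(v)$, where $\lambda(v)$ is the total weight of the orders that begin with $v$. Some $t$ has $\lambda(t)\le1/n$, and for this $t$,
$$(r_t\wedge s_t)(V)\le\frac{K^t}{n}+\sum_{v<t}K^v\le\Bigl(\frac1n+\frac1{K-1}\Bigr)\nu(t,t).$$
Now let $K\to\infty$. □

## 5 Concluding Remarks

The exact theorem of Fujishige and Nagano depends on the two sequences running in opposite directions. Without that assumption, monotone pairs of polymatroid bases still guarantee $4/7$ for a common parameter and $1/2$ for independent parameters, and neither constant can be improved.

These two guarantees remain valid for monotone pairs over arbitrary totally ordered parameter sets, with no continuity assumption. Indeed, the requirements are closed conditions on a product of compact base polyhedra, and any finitely many of them can be met.

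No positive constant is possible for three independent sequences. On $V=[n]$, take the fixed function $\min\{|X|,1\}$ together with the sequences $|X\cap[b]|$ and $|X\setminus[n-c]|$. At $b=v$ and $c=n+1-v$ the optimum is $1$, while the meet of the three bases has value $r(v)$, where $r$ is the chosen base of the fixed function. This value is at most $1/n$ for some $v$.

We leave two questions open. First, for a matroid instance, can the ratio $4/7$ be achieved in expectation by a random nested sequence of common independent sets? This holds for bipartite matching, but for general matroids Theorem 6 gives only two basis-frames and the meet of the fractional bases they generate. Second, what is the best ratio for independent parameters if the bases are not required to be monotone? It is at least $1/2$ by Theorem 7, and less than $1$ by the example in Section 3.
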